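# Planning with a Hallucinating World Model: Kakeya Bounds on the Error Floor for Concave Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned world model may be accurate for most actions and arbitrarily wrong on an unknown set of volume $\eta$. We ask how much precision this costs a planner. We study one decision in $[0,1]^d$, with $d$ fixed, for concave action values that are Lipschitz at the optimum. The faulty set is shared by all tasks, the optimal action is uniformly distributed, and the planner sees only the imagined scores of the current task.

When scores are exact outside the faulty set, the best precision attainable with a fixed small failure probability is, as $\eta\to0$, zero for $d=1$ and $\exp(-\Theta(1/\eta))$ for $d=2$. For $d=3$ it is positive but smaller than every power of $\eta$, by the Kakeya estimate of Wang and Zahl. For $d\ge4$ this last statement follows from the Nikodym maximal conjecture and implies the tube doubling conjecture. Uniform Best-of-$N$ sampling cannot beat order $\eta^{1/d}$. One planner attains all our upper bounds with $\tilde O(\log(1/\epsilon))$ imagined rollouts at precision $\epsilon$. It also tolerates a known score error $\xi$ outside the faulty set, at precision $\max\{\epsilon,6\xi\}$.

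## 1 Introduction

A model-based planner looks for the action whose imagined outcome scores highest, so it is drawn toward its model's mistakes. The World Action Planner (WAP) of Zhang, Huang and Du (2026) searches over goal poses of dimension $d=2$ or $3$, using a video world model and a vision-language judge. Its analysis bounds the loss of one decision by a search term of order $N^{-1/d}$ plus the errors of the learned components. The world-model error is a supremum over the evaluated rollouts.

The authors point out two gaps. A video model can be faithful on nearly all actions and invent a contact on a few, which undermines a bound based on the worst rollout. Also, an upper bound cannot show that model errors really create an *error floor*, a precision that no amount of search improves.

We address both questions for concave action values. We let the model *hallucinate*, meaning that its scores are arbitrary, on an unknown set $E$ of volume $\eta$. For one worst-case task the floor has order $\eta^{1/d}$, because $E$ can cover the optimum. But a world model serves many tasks, and a small set cannot cover the optima of most of them. This suggests that a careful planner should fail on an $O(\eta)$ fraction of tasks and have no floor on the rest.

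That guess is correct on the line and false in the plane. The near-optimal actions of a task can form a long, thin tube. A set of tiny area can contain the far half of this tube for a constant fraction of all tasks at once. The planner then sees two equally convincing peaks. How small such a set can be is a form of the Kakeya problem.

Under the assumptions of Section 3.1, our contributions are as follows: (i) we give a planner whose failure probability is controlled by a Kakeya-type maximal function of $E$; (ii) we prove lower bounds for planners with unlimited rollouts of the current task, which match up to constants for $d\le2$; and (iii) we show that the floor is below every power of $\eta$ for $d=3$, and that proving this in any higher dimension would prove the tube doubling conjecture there.

## 2 Related Works

**Planning with imperfect models.** Pessimistic methods such as MOReL (Kidambi et al., 2020) rely on an estimate of where the model is unreliable. Our planner has none. Huang et al. (2025) analyze Best-of-$N$ selection with an imperfect reward through average error and coverage. An $\epsilon$-optimal set may have volume of order $\epsilon^d$, so a coverage argument applied task by task needs $\eta\lesssim\epsilon^d$. In the plane we need only $\eta\lesssim1/\log(1/\epsilon)$. Jia et al. (2026) observe that extra candidates can hurt when the model ranks them poorly. Gao et al. (2026) bound the success of finite-query planners with an exact model, which is a different obstruction.

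**Optimization.** Belloni et al. (2015) and Risteski and Li (2016) optimize functions that are uniformly close to convex. Karabag et al. (2021) and Richtárik and Mahran (2026) use exact comparisons. Our planner combines the elite selection of the cross-entropy method (Rubinstein, 1999), the minimum-volume ellipsoid of Rousseeuw (1985), and the volume argument of cutting-plane methods.

**Kakeya estimates.** We use the planar maximal inequality of Strömberg (1978), which builds on Córdoba (1977), and the theorem of Wang and Zahl (2025). Our hard sets are products of a variant of the construction of Keich (1999). We claim no new Kakeya estimate or construction. The contribution is the reduction, in both directions, between these questions and planning.

## 3 Methods

### 3.1 World Models That Hallucinate

Let $\mathcal A=[0,1]^d$. We write $|\cdot|$ for volume, $\|\cdot\|$ for the Euclidean norm, and $B(x,r)$ for a ball. Constants $c,C>0$ depend only on $d$ and on any subscripts. The true value of an action $a$ is $Q(a)$. One imagined rollout, scored by the judge, returns $\hat Q(a)$.

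**Definition 1.** An *$(\eta,\xi)$-instance* is a fixed Borel set $E\subset\mathcal A$ with $|E|\le\eta$, together with a random task $(Q,a^*,\hat Q)$ such that:

1. $Q$ is concave, and $\mathrm{gap}(a):=Q(a^*)-Q(a)$ satisfies $0\le\mathrm{gap}(a)\le\|a-a^*\|$ on $\mathcal A$;
2. $\hat Q$ is Borel, and $|\hat Q(a)-Q(a)|\le\xi$ for all $a\notin E$;
3. $a^*$ is uniformly distributed on $\mathcal A$.

The inequality in condition 1 is the regularity assumption of the WAP analysis, imposed here on all of $\mathcal A$. Concavity is an added assumption. If $a^*$ only has density at most $\Lambda$, the failure bound of Theorem 1 holds with $\Lambda\eta$ in place of $\eta$.

A *planner* is a randomized measurable rule that evaluates $\hat Q$ for the current task and returns $\hat a\in\mathcal A$. It knows the numerical parameters, but neither $E$ nor the task distribution.

### 3.2 Trimmed Coarse-to-Fine Search

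The planner keeps a convex region that should contain $a^*$. It fits an ellipsoid to most of the best-scoring samples, so that a few hallucinated ones cannot mislead it. Set

$$M=2^{d+1}+1,\qquad R=2^{d+3}(M+1),\qquad q=\frac1{2(M+1)(Rd)^d},\qquad \lambda=\frac q{16(d+1)}.$$

Given a precision $\epsilon$ and a failure allowance $\beta$, put

$$\delta=\frac{\epsilon}{2\sqrt d},\qquad T=\Big\lceil\log_2\frac1{|B(0,\delta)|}\Big\rceil+1,\qquad k=\lceil C\log(T/\beta)\rceil,\qquad n=k/q,$$

with $C$ sufficiently large. A *centerpoint* of $k$ points is a point such that every closed halfspace containing it contains at least $k/(d+1)$ of them. One always exists (Rado, 1946).

> **Algorithm 1.** Start with $K_1=\mathcal A$. For $t=1,\dots,T$:
>
> 1. **Imagine.** Score $n$ independent uniform samples from $K_t$. Call the best $k$ the *elites*, and let $z_t$ be a centerpoint of them.
> 2. **Test.** Let $\theta_1$ and $\theta_2$ be the $k$-th and $Mk$-th highest scores. If $\theta_1-\theta_2\le2\xi$, return $z_t$.
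> 3. **Trim.** Let $B_t$ be an ellipsoid of least volume containing at least $3k/4$ elites.
> 4. **Refine.** Let $K_{t+1}$ be the intersection of $K_t$ with the $R$-fold dilate of $B_t$ about its center. If $K_{t+1}$ contains no ball of radius $\delta$, or if $t=T$, return $z_t$.

When $\xi=0$, the algorithm uses only the ranking of the imagined outcomes, including ties.

## 4 Theoretical Insights

### 4.1 How Accurate Must the World Model Be

**Setting.** A *$\delta$-tube* is the open $\delta$-neighborhood of a unit segment, called its axis. Two standard conjectures concern such tubes in $\mathbb R^d$. To our knowledge, both are open for $d\ge4$.

- The *Nikodym maximal conjecture* says that the maximal average over $\delta$-tubes containing a point has norm at most $C_\gamma\delta^{-\gamma}$ on $L^d(\mathbb R^d)$, for every $\gamma>0$.
- The *tube doubling conjecture* says that dilating each member of a finite family of $\delta$-tubes by $2$ about its center multiplies the volume of their union by at most $C_\gamma\delta^{-\gamma}$, for every $\gamma>0$.

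**Theorem 1 (Upper bound).** *Let $\epsilon,\beta\in(0,1/2]$. Algorithm 1 uses at most $C\log(1/\epsilon)\log\big(\log(2/\epsilon)/\beta\big)$ rollouts. On every $(\eta,\xi)$-instance,*

$$\Pr\big[\mathrm{gap}(\hat a)>\max\{\epsilon,6\xi\}\big]\le\beta+G_d(\epsilon)\,\eta,$$

*where*

$$G_1(\epsilon)\le C,\qquad G_2(\epsilon)\le C\log(1/\epsilon),\qquad G_3(\epsilon)\le C_\gamma\epsilon^{-\gamma}\ \text{ for every }\gamma>0.$$

*For $d\ge4$, the bound $G_d(\epsilon)\le C_\gamma\epsilon^{-\gamma}$ holds if the Nikodym maximal conjecture holds in $\mathbb R^d$.*

Thus the worst rollout error is replaced by $\xi$, which need only bound the error on a $1-\eta$ fraction of actions.

For lower bounds we take $\xi=0$ and allow the planner to see the entire function $\hat Q$. Define the minimax failure probability

$$P_d(\eta,\epsilon)=\inf_{\text{planners}}\ \sup_{(\eta,0)\text{-instances}}\Pr[\mathrm{gap}(\hat a)>\epsilon].$$

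**Theorem 2 (Lower bound).** *For every $d\ge1$ there are $c,\epsilon_0>0$ with the following properties.*

**(i)** *If $\eta\le1$ and $0<\epsilon\le\min\{\epsilon_0,\eta^2\}$, then*

$$P_d(\eta,\epsilon)\ge c\min\{1,\ \eta\log^{d-1}(1/\epsilon)\}.$$

**(ii)** *If the tube doubling conjecture fails in $\mathbb R^d$, then for some $\gamma>0$ there is a sequence $\epsilon_j\to0$ with $P_d(\epsilon_j^{\gamma},\epsilon_j)\ge c$.*

In the range of part (i), the two theorems give

$$P_1(\eta,\epsilon)\asymp\eta,\qquad P_2(\eta,\epsilon)\asymp\min\{1,\eta\log(1/\epsilon)\}.$$

Fix a failure level $p\in(0,c)$, with $c$ from Theorem 2. The *error floor* is $F_d(\eta)=\inf\{\epsilon>0:P_d(\eta,\epsilon)\le p\}$.

**Corollary 3 (Error floor).** *The following hold as $\eta\to0$, with implied constants that may depend on $p$.*

| Dimension | Lower bound on $F_d(\eta)$ | Upper bound on $F_d(\eta)$ |
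|---|---|---|
| $d=1$ | $0$ | $0$ for small $\eta$ |
| $d=2$ | $\exp(-1/\eta)$ | $\exp(-\Omega(1/\eta))$ |
| $d=3$ | $\exp(-\eta^{-1/2})$ | $O_s(\eta^s)$ for every $s$ |
| $d\ge4$ | $\exp(-\eta^{-1/(d-1)})$ | $O_s(\eta^s)$ for every $s$, under the Nikodym maximal conjecture |

*Conversely, if $F_d(\eta)=O_s(\eta^s)$ for every $s$, then the tube doubling conjecture holds in $\mathbb R^d$.*

*Proof.* For the upper bounds, let $\beta\to0$ in Theorem 1 and solve $G_d(\epsilon)\eta\le p$. For the lower bounds, take $\epsilon=\exp(-\eta^{-1/(d-1)})$ in Theorem 2(i). If tube doubling fails, Theorem 2(ii) gives $F_d(\eta_j)\ge\eta_j^{1/\gamma}$ at $\eta_j=\epsilon_j^\gamma$. ∎

### 4.2 Where the Floor Comes From

The *aspect ratio* of a convex set with interior is its diameter divided by its inradius.

**Proposition 4.**

**(i)** *For small $\eta$, there is an $(\eta,0)$-instance on which choosing the best of $N$ uniform samples gives $\mathrm{gap}(\hat a)>\eta^{1/d}/8$ with probability at least $1/2$, for every $N$.*

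**(ii)** *If condition 3 of Definition 1 is dropped, the floor at any fixed level $p<1/2$ is $\Theta(\eta^{1/d})$.*

**(iii)** *Suppose that, for every task, each superlevel set of $Q$ with interior has aspect ratio at most $\kappa$. Then Theorem 1 holds for all $\epsilon$ with $G_d\le C\kappa^d$, and with $G_2\le C\log\kappa$.*

The small floor of Corollary 3 therefore needs both a spread of tasks and a search that distrusts its best-looking samples. The floor that remains is caused by tasks with very thin near-optimal sets.

## 5 Conclusion and Limitations

For concave tasks with spread-out optima, rare hallucinations cost much less than a task-by-task analysis predicts. Their cost is determined here up to constants in the plane, and in higher dimensions it lies between two Kakeya-type quantities.

The bounds do not match for $d\ge3$. The constants grow rapidly with $d$, so the results describe scaling and do not predict success rates. We treat one decision and a faulty set that does not depend on the task, and the guarantees are for Algorithm 1, not for WAP itself. The lower bounds concern planners that see only the current task. Appendix D shows that this restriction is necessary.

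---

**Appendix Overview.** Appendix A shows that Algorithm 1 succeeds unless $a^*$ lies in an exceptional set determined by $E$. Appendix B bounds the volume of that set, which proves Theorem 1. Appendix C proves Theorem 2, and Appendix D proves Proposition 4.

## A Analysis of the Planner

Let $X(E,\delta)$ be the union of all convex sets $K\subset\mathcal A$ that contain a ball of radius $\delta$ and satisfy $|K\cap E|>\lambda|K|$. This set does not depend on the task. Its volume is understood as outer measure.

**Lemma 5 (Dilation).** *Let $S$ be a bounded convex set of positive volume, and let $B$ be an ellipsoid with $|B\cap S|\ge\alpha|S|$. Then $S$ lies in the dilate of $B$ by $2^{d+2}/\alpha$ about its center.*

*Proof.* After an affine map, $B$ is the unit ball at the origin. Take $y\in S$ with $r=\|y\|>0$. For $j=0,\dots,\lfloor r/4\rfloor$, put $s_j=1-2j/r\ge1/2$.

The sets $(1-s_j)y+s_j(B\cap S)$ lie in $S$. They also lie in unit balls whose centers are at least $2$ apart, so they overlap in measure zero. Hence $|S|\ge(r/4)2^{-d}\alpha|S|$, which gives $r\le2^{d+2}/\alpha$. ∎

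**Lemma 6.** *Fix a task with $a^*\notin X(E,\delta)$. With probability at least $1-\beta$, Algorithm 1 returns an action with gap at most $\max\{\epsilon,6\xi\}$.*

*Proof.* Let $\mu_t$ be the uniform law on $K_t$. Call a sample *clean* if it is outside $E$.

**Sampling event.** Consider the class consisting of the superlevel sets of $Q$ and their intersections with ellipsoids. Superlevel sets are nested, and ellipsoids are defined by quadratic inequalities. The class therefore has VC dimension at most $C$.

By the Vapnik–Chervonenkis inequality and a union bound, with probability at least $1-\beta$, all empirical frequencies of these sets and of $E$ are within $\lambda$ of their $\mu_t$-measures in every round. We work on this event. Almost surely the samples are in general position, so $B_t$ is nondegenerate.

**Invariant.** We show that each round that is reached begins with a nonempty superlevel set $S_{t-1}$ such that

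$$S_{t-1}\subset K_t,\qquad \mu_t(S_{t-1})\ge2(M+1)q. \tag{1}$$

Initially take $S_0=\mathcal A$.

Under (1), the region $K_t$ contains $a^*$. By the stopping rule it also contains a ball of radius $\delta$. Hence $\mu_t(E)\le\lambda$, and at most

$$2\lambda n=\frac{k}{8(d+1)}\le \frac k{16}$$

samples are not clean. For every set $A$ in the class,

$$\Big|\frac{\#\{\text{clean samples in }A\}}n-\mu_t(A)\Big|\le3\lambda\le\frac q8. \tag{2}$$

Define $g=Q(a^*)-\theta_1+\xi$ and $S_t=\{a:\mathrm{gap}(a)\le g\}$. Every clean elite lies in $S_t$.

The centerpoint $z_t$ lies in the convex hull of the clean elites. Otherwise some closed halfspace would contain $z_t$ and at most $k/(8(d+1))$ elites. Since $S_t$ is convex, $\mathrm{gap}(z_t)\le g$.

**Case $\theta_1-\theta_2\le2\xi$.** Put $g'=Q(a^*)-\theta_2+\xi$, so that $g'\le g+2\xi$. At least $(M-1/16)k$ clean samples have gap at most $g'$. By (2),

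$$\mu_t\{\mathrm{gap}\le g'\}\ge(M-1)q=2^{d+1}q.$$

Contracting by $1/2$ toward $a^*$ maps $K_t$ into itself. By concavity it at least halves every gap. Thus $\mu_t\{\mathrm{gap}\le g'/2\}\ge2q$.

By (2), more than $k$ clean samples then score at least $Q(a^*)-g'/2-\xi$, so $\theta_1$ is at least this large. It follows that $g\le g'/2+2\xi\le g/2+3\xi$. The returned action has gap at most $6\xi$.

**Case $\theta_1-\theta_2>2\xi$.** A clean sample in $S_t$ scores at least $\theta_1-2\xi>\theta_2$. There are fewer than $Mk$ such samples, so (2) gives

$$\mu_t(S_t)\le(M+1)q. \tag{3}$$

Superlevel sets are nested, so (1) and (3) imply $S_t\subset S_{t-1}\subset K_t$.

The ellipsoid $B_t$ contains at least $(3/4-1/16)k$ clean elites. By (2), $\mu_t(B_t\cap S_t)\ge q/2$. Together with (3), this gives

$$|B_t\cap S_t|\ge\frac{|S_t|}{2(M+1)}.$$

Lemma 5 and the choice of $R$ now yield $S_t\subset K_{t+1}$.

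By John's theorem, $S_t$ lies in an ellipsoid of volume at most $d^d|S_t|$. That ellipsoid contains all clean elites, so $|B_t|\le d^d|S_t|$. Therefore

$$|K_{t+1}|\le(Rd)^d|S_t|\le(Rd)^d(M+1)q\,|K_t|=|K_t|/2. \tag{4}$$

The first inequality in (4) says that $\mu_{t+1}(S_t)\ge(Rd)^{-d}=2(M+1)q$. This proves (1) for the next round.

**Termination.** If the test in step 2 never stops the algorithm, then (4) forces some $K_{t+1}$ with $t\le T$ to contain no ball of radius $\delta$.

Suppose $g\ge\epsilon$ in that round. By condition 1 of Definition 1, $S_t$ contains the cube $a^*+(\epsilon/\sqrt d)(\mathcal A-a^*)$, whose inradius is $\delta$. This contradicts $S_t\subset K_{t+1}$. Hence $\mathrm{gap}(z_t)\le g<\epsilon$. ∎

The algorithm uses at most $nT$ rollouts, which is the count in Theorem 1. Since $a^*$ is uniform, its failure probability is at most $\beta+|X(E,\delta)|$. It remains to show that $|X(E,\delta)|\le G_d(\epsilon)|E|$.

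## B Volume of the Exceptional Set

### B.1 Dimensions One and Two

We use the following inequality.

**Theorem (Strömberg, 1978; extended to arbitrary directions by Katz, 1999).** *Fix $J\ge2$ equally spaced directions in the plane. Let $\mathcal M f(x)$ be the supremum of the averages of $|f|$ over rectangles that contain $x$ and have a side in one of these directions. Then*

$$|\{\mathcal Mf>s\}|\le C(\log J)\,s^{-2}\|f\|_2^2.$$

**Lemma 7.** *Let $W$ be the union of all convex sets $K$ with aspect ratio at most $\kappa$ and $|K\cap E|>\lambda|K|$. Then $|W|\le C\kappa^d|E|$. If $d=2$, then $|W|\le C(\log\kappa)|E|$.*

*Proof.* Each such $K$ lies in a ball of volume at most $C\kappa^d|K|$. The first claim follows from the Hardy–Littlewood weak-type inequality.

In the plane, let $K$ have inradius $r$. The smallest enclosing rectangle with a side parallel to a diameter of $K$ has area at most $2|K|$. Its sides have lengths between $2r$ and $\kappa r$.

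Replacing its direction by the nearest of $J=\lceil\pi\kappa\rceil$ equally spaced directions adds at most $r$ to each side. The new enclosing rectangle has area at most $5|K|$. Thus $W\subset\{\mathcal M1_E>\lambda/5\}$, and the cited inequality applies. ∎

Every interval has aspect ratio $2$. In the plane, the sets defining $X(E,\delta)$ have aspect ratio at most $\sqrt2/\delta$. Lemma 7 therefore gives the bounds on $G_1$ and $G_2$.

### B.2 From Convex Sets to Tubes

Let $Z(E,\tau,\alpha)$ be the set of points that are an endpoint of the axis of some $\tau$-tube $V$ with $|V\cap E|\ge\alpha|V|$. Consider the statement

$$|Z(E,\tau,\alpha)|\le C_{\alpha,\gamma}\,\tau^{-\gamma}|E|\quad\text{for all }\alpha,\gamma>0,\ \tau\in(0,1]\text{ and Borel }E\subset\mathbb R^d. \tag{5}$$

It follows from the Nikodym maximal conjecture by applying Chebyshev's inequality to the maximal function of $1_E$.

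**Lemma 8.** *If (5) holds, then $|X(E,\delta)|\le C_\gamma\delta^{-\gamma}|E|$ for every $\gamma>0$.*

*Proof.* Let $x\in K$, where $K$ is one of the sets defining $X(E,\delta)$ and $B(z,\delta)\subset K$. The set $K^+=K+B(0,\delta)$ lies in $2K-z$, so $|K^+|\le2^d|K|$.

Put $\varphi(y)=|E\cap B(y,\delta)|/|B(0,\delta)|$. By Fubini's theorem,

$$\int_{K^+}\varphi\ \ge\ |K\cap E|\ >\ 2^{-d}\lambda|K^+|.$$

For a unit vector $v$, let $\rho(v)\in[\delta,2\sqrt d]$ be the distance from $x$ to the boundary of $K^+$ in direction $v$. Let $\bar\varphi(v)$ be the mean of $\varphi$ along that segment. Polar coordinates give

$$\int_{K^+}\varphi\le\int\rho(v)^d\,\bar\varphi(v)\,dv,\qquad |K^+|=\frac1d\int\rho(v)^d\,dv.$$

Hence some $v$ has $\bar\varphi(v)\ge\lambda/(d2^d)$.

Choose $\ell=2^j\delta$, with $j\ge0$ an integer, so that $\rho(v)\le\ell<2\rho(v)$. Let $V$ be the $\delta$-neighborhood of $[x,x+\ell v]$. A given point lies in $B(x+sv,\delta)$ only for $s$ in an interval of length at most $2\delta$. Therefore

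$$\rho(v)\bar\varphi(v)\le\frac{2\delta\,|E\cap V|}{|B(0,\delta)|}.$$

Since $|V|\le C\ell\delta^{d-1}$, we obtain $|E\cap V|\ge c\lambda|V|$. After rescaling, this says $x/\ell\in Z(E/\ell,2^{-j},c\lambda)$.

Applying (5) for each $j$ with $2^j\le4\sqrt d/\delta$ and summing proves the lemma. ∎

### B.3 Dimension Three

**Theorem (Wang and Zahl, 2025, Theorem 1.2).** *For every $\gamma>0$ there is $L>1$ such that the following holds for all sufficiently small $\tau$. Let $V_1,\dots,V_m$ be $\tau$-tubes in the unit ball of $\mathbb R^3$. Suppose each rectangular prism of dimensions $a\times b\times2$ contains at most $100ab\tau^{-2}$ of them. If $Y_i\subset V_i$ are measurable and $|Y_i|\ge\alpha|V_i|$, then*

$$\Big|\bigcup_iY_i\Big|\ge\tau^\gamma\alpha^L\,m|V_1|.$$

**Lemma 9.** *Statement (5) holds for $d=3$.*

*Proof.* Partition space into cubes of side $1/10$, and cover the unit sphere by boundedly many caps of radius $1/10$. Fix a cube and a cap with center $v_0$. Let $Z'$ be the points of the cube that belong to $Z(E,\tau,\alpha)$ through a tube whose direction lies in the cap. Let $E'$ be the part of $E$ within distance $3$ of the cube.

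The sets $E'$ have bounded overlap, so it suffices to show $|Z'|\le C_{\alpha,\gamma}\tau^{-\gamma}|E'|$. If $\tau$ is bounded below, this is immediate, because $Z'\neq\emptyset$ implies $|E'|\ge\alpha|B(0,\tau)|$. Assume now that $\tau$ is small. All the relevant tubes then lie in one unit ball.

By Fubini's theorem, some plane $\Pi\perp v_0$ meets $Z'$ in area at least $|Z'|$. A maximal $2\tau$-separated subset of $Z'\cap\Pi$ has $m\ge|Z'|/(4\pi\tau^2)$ points. Take one of the tubes for each point.

Suppose an $a\times b\times2$ prism contains $j\ge1$ of these tubes. Its intersection with $\Pi$ contains $j$ disjoint discs of radius $\tau$. The prism also contains a point at distance at least $0.9$ from $\Pi$. The formula for the volume of a cone gives $2ab\ge0.3\,j\pi\tau^2$, so $j\le3ab\tau^{-2}$.

The cited theorem applies with $Y_i=V_i\cap E$. Since $|V_1|\ge\pi\tau^2$, it gives $|E'|\ge\tau^\gamma\alpha^L|Z'|/4$. ∎

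Lemmas 6–9 prove Theorem 1.

## C Lower Bounds

### C.1 Two Peaks in One Tube

Let $I=[x,x']$ be a segment of length $\ell\ge2\delta$. Define

$$Q_{x,x'}(a)=-\max\Big\{\mathrm{dist}(a,I),\ \frac{\delta\|a-x\|}{\ell+\delta}\Big\},\qquad \hat Q_I=\max\{Q_{x,x'},Q_{x',x}\}.$$

The function $Q_{x,x'}$ is concave and $1$-Lipschitz, with its unique maximum $0$ at $x$. The score $\hat Q_I$ does not depend on the order of the endpoints. We need two further facts.

**(a)** *The functions $\hat Q_I$ and $Q_{x,x'}$ differ only within distance $\delta$ of the half of $I$ that contains $x'$.*

If $s=\mathrm{dist}(a,I)\ge\delta$, then $\delta\|a-x\|\le\delta(\ell+s)\le s(\ell+\delta)$, and likewise for $x'$. So both tasks have value $-s$ at $a$. If $\|a-x\|\le\|a-x'\|$, then $Q_{x,x'}(a)\ge Q_{x',x}(a)$. Every remaining point is within $\delta$ of $I$ and closer to $x'$ than to $x$.

**(b)** *Every action has gap at least $\delta/3$ for one of the two tasks.*

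By the triangle inequality, the two gaps sum to at least $\delta\ell/(\ell+\delta)\ge2\delta/3$.

Say that an open set $E_0$ *$\delta$-shadows* a point $x$ if, for some $w$ with $\|w\|>\delta$, it contains the closed $\delta$-neighborhood of $[x+w,x+2w]$.

**Lemma 10 (Reduction).** *Let $E_0\subset B(0,1/6)$ be open, and suppose it $\delta$-shadows every point of a Borel set $U\subset B(0,1/6)$. Then*

$$P_d(|E_0|,\delta/4)\ge2^{-d-1}|U|.$$

*Proof.* Shadowing is an open condition in $(x,w)$. We can therefore choose a rational witness $w_x$ measurably in $x$.

Let $o$ be the center of $\mathcal A$. Draw a uniform sign $\sigma$ and an independent uniform point $b\in B(o,1/3)$. Put $f(y)=\sigma y+b$, so that $f(B(0,1/6))\subset\mathcal A$.

For each $f$, define an instance with $E=f(E_0)$ and $a^*$ uniform on $\mathcal A$:

- If $a^*\notin f(U)$, take $Q(a)=\hat Q(a)=-\|a-a^*\|$.
- If $a^*=f(x)$ with $x\in U$, put $a'=f(x+2w_x)$. Take $Q=Q_{a^*,a'}$ and $\hat Q=\hat Q_{[a^*,a']}$.

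By (a), this is an $(|E_0|,0)$-instance. We bound the failure probability of an arbitrary planner, averaged over $f$.

The second case has probability $|U|$. Conditional on it, $x$ is independent of $(\sigma,b)$. Let $m=f(x+w_x)$ be the midpoint of the segment. Given $(x,\sigma)$, this point is uniform on a ball of radius $1/3$ that contains $B(o,1/6)$.

The event $m\in B(o,1/6)$ thus has conditional probability $2^{-d}$. On this event, $\sigma$ is still uniform given $(x,m)$.

The observed function is $\hat Q_{[m-w_x,\,m+w_x]}$, which is determined by $(x,m)$. The true optimum is $m-\sigma w_x$. By (b), the planner has gap at least $\delta/3$ with conditional probability at least $1/2$. Some fixed $f$ attains the resulting average failure probability. ∎

### C.2 A Small Set with a Large Shadow

**Lemma 11.** *For each integer $n\ge1$ there is an open set $E_1\subset B(0,2\sqrt d)$ with $|E_1|\le2(3/n)^{d-1}$ that $\big(2^{-n}/(4n)\big)$-shadows every point of*

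$$U_1=[-\tfrac12,-\tfrac14]\times[-\tfrac14,0]^{d-1}.$$

*Proof.* Put $h=2^{-n}/n$ and $t_i=\min\{i,n\}/n$. For $\omega\in\{0,1\}^{\mathbb N}$, define

$$l_\omega(t)=\sum_{i\ge1}\omega_i2^{-i}(t-t_i).$$

This is an affine function with slope in $[0,1]$.

**The lines are compressed for $t\in[0,1]$.** Choose $j\in\{0,\dots,n-1\}$ with $j/n\le t\le(j+1)/n$. The first $j$ terms of the sum take at most $2^j$ values. For $i>j$ we have $0\le t_i-t\le(i-j)/n$, so the remaining terms sum to a number in $[-2^{1-j}/n,0]$.

The $h$-neighborhood of $\{l_\omega(t)\}_\omega$ therefore has length at most

$$2^j\big(2^{1-j}/n+2h\big)\le3/n.$$

**The lines fill an interval for $t<0$.** Here $-l_\omega(t)=\sum_i\omega_ib_i$, with $b_i=2^{-i}(|t|+t_i)$. Since $t_i$ is nondecreasing, $b_i\le\sum_{j>i}b_j$ for every $i$. Choosing the digits greedily represents every number in $[0,\sum_ib_i]$, and this interval contains $[0,|t|]$.

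**The set.** Let $E_1$ be the open $h/2$-neighborhood of

$$\big\{(t,l_{\omega^1}(t),\dots,l_{\omega^{d-1}}(t)):\ t\in[0,1],\ \omega^1,\dots,\omega^{d-1}\in\{0,1\}^{\mathbb N}\big\}.$$

If $(t,y)\in E_1$, then each coordinate of $y$ is within $h$ of some $l_\omega(\bar t)$, where $\bar t$ is the point of $[0,1]$ nearest to $t$. Each slice of $E_1$ thus has volume at most $(3/n)^{d-1}$. The range of $t$ has length at most $2$, which gives the volume bound.

By the filling property, every $x\in U_1$ lies on one of the lines $t\mapsto(t,l_{\omega^1}(t),\dots,l_{\omega^{d-1}}(t))$. Let $w$ be the displacement along this line that increases $t$ by $1/2$. The segment $[x+w,x+2w]$ has first coordinate in $[0,3/4]$, so its closed $h/4$-neighborhood lies in $E_1$. ∎

*Proof of Theorem 2(i).* Take $n=\lceil\frac14\log_2(1/\epsilon)\rceil$. Scale the sets of Lemma 11 by a factor $\rho$ with

$$\rho^d=c_0\min\{1,\eta n^{d-1}\}.$$

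For a small constant $c_0$, the scaled sets lie in $B(0,1/6)$ and $|\rho E_1|\le\eta$.

Since $\rho\ge c\eta\ge c\sqrt\epsilon$, the shadowing width satisfies

$$\frac{\rho2^{-n}}{4n}\ge\frac{c\,\epsilon^{3/4}}{\log(1/\epsilon)}\ge4\epsilon$$

for $\epsilon\le\epsilon_0$. Lemma 10 gives $P_d(\eta,\epsilon)\ge2^{-d-1}4^{-d}\rho^d$, as required. ∎

### C.3 Tube Doubling

*Proof of Theorem 2(ii).* Suppose the conjecture fails. Then for some $\gamma_0>0$ and arbitrarily small $\delta$, there is a finite family of $\delta$-tubes whose union grows by a factor of at least $\delta^{-\gamma_0}$ under doubling.

Group the tubes by the unit grid cube containing their centers. The unions of the groups have bounded overlap, so one group has growth factor at least $c\delta^{-\gamma_0}$. Let $E_1$ be the union of that group.

Let $A$ be the union of its doubled axes, and write $A_r$ for the open $r$-neighborhood of $A$. The doubled tubes have union $A_{2\delta}$. A maximal $\delta$-separated subset of $A$ shows that $|A_{2\delta}|\le6^d|A_{\delta/2}|$. Hence, for small $\delta$, the set $U_1=A_{\delta/2}\setminus E_1$ satisfies

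$$|U_1|\ge c\delta^{-\gamma_0}|E_1|.$$

A point of $U_1$ is within $\delta/2$ of some $z+sv$, where $z+[-\frac12,\frac12]v$ is an axis and, after choosing the sign of $v$, $\frac12\le s\le1$. The vector $w=-v/2$ shows that $E_1$ $(\delta/4)$-shadows this point.

Translate and scale by a constant so that both sets lie in $B(0,1/24)$, and write $u=|U_1|$ for the new volume. Take $\lceil1/u\rceil$ copies of the pair, shifted by independent uniform vectors in $B(0,1/12)$. Each point of $B(0,1/24)$ lies in a given copy of $U_1$ with probability at least $u$.

For some choice of shifts, the copies of $U_1$ therefore cover volume at least $(1-1/e)|B(0,1/24)|$. The copies of $E_1$ have total volume at most $2|E_1|/u\le C\delta^{\gamma_0}$.

Lemma 10 gives $P_d(C\delta^{\gamma_0},c\delta)\ge c'$, where $c'>0$ depends only on $d$. Since $P_d$ is nondecreasing in $\eta$, the claim follows with $\gamma=\gamma_0/2$. ∎

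## D The Role of the Assumptions

*Proof of Proposition 4.*

**(i)** Take $Q(a)=-\|a-a^*\|$ and $E=[0,\eta^{1/d}]^d$. Set $\hat Q=1$ on $E$ and $\hat Q=Q$ elsewhere. Let $r=\eta^{1/d}/8$.

If some sample lies in $E$, so does the output, and success requires $a^*$ to be within $r$ of $E$. This has probability at most $(9/8)^d\eta$.

The probability that no sample lies in $E$ and some sample lies within $r$ of $a^*$ is at most

$$N(1-\eta)^{N-1}(2r)^d\le(2r)^d/\eta=4^{-d}.$$

The sum of the two probabilities is at most $1/2$ for small $\eta$.

**(ii)** If $\epsilon\ge C\eta^{1/d}$, then $\eta\le\lambda|B(0,\delta)|$ and $X(E,\delta)$ is empty. Lemma 6 gives the upper bound.

For the lower bound, let $E$ be a ball of radius $2r=c\eta^{1/d}$, and let $I$ be a segment of length $2r$ with the same center. The two tasks of Appendix C.1, with $\delta=r$, share the score $\hat Q_I$, which is exact outside $E$. By (b), any planner has gap at least $r/3$ with probability at least $1/2$ on one of them.

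**(iii)** In the proof of Lemma 6, $S_t\subset K_{t+1}$ and $|S_t|\ge(Rd)^{-d}|K_{t+1}|$. Apply Lemma 5 to $K_{t+1}$ and the least-volume ellipsoid containing $S_t$. By John's theorem, that ellipsoid has diameter at most $d\cdot\mathrm{diam}\,S_t$. Hence $\mathrm{diam}\,K_{t+1}\le C\,\mathrm{diam}\,S_t$.

Every region visited therefore has aspect ratio at most $C\kappa$. The proof of Lemma 6 goes through with $X(E,\delta)$ replaced by the set $W$ of Lemma 7 for this aspect ratio. ∎

**Remark (Seeing other tasks removes the floor).** Suppose $\xi=0$, all tasks have unique maximizers, and the planner knows the law of $\hat Q$ across tasks. It can choose an instance of this kind that produces that law, with faulty set $E'$. It then draws $Q'$ conditionally on the observed $\hat Q$ and returns the maximizer of $Q'$. We have $Q=Q'$ outside $E\cup E'$.

With probability at least $1-2\eta$, the point $a^*$ is interior to $\mathcal A$, lies outside $E\cup E'$, and is a Lebesgue density point of the complement. If $a^*$ did not maximize $Q'$, concavity would give an open truncated cone at $a^*$ on which $Q'>Q'(a^*)=Q(a^*)$. That cone contains points where $Q'=Q$, which contradicts the optimality of $a^*$.

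Such a planner is exactly optimal with probability at least $1-2\eta$. The floor in Corollary 3 is thus the cost of planning for a new task from its own imagined rollouts alone.
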